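# A Finite Length Criterion for the Mean Extragradient Method with Block Segmenting Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask when Mann averaging gives the subgradient extragradient method a trajectory of finite length. We answer this for M-concentrating block segmenting matrices, a class containing the identity matrix and the matrices tested by Buakird, Nimana and Petrot. The operator is monotone and $L$-Lipschitz, and the stepsize lies in $(0,1/L)$. If the matrix satisfies an explicit damping condition, then on every solvable variational inequality in $\mathbb R^n$ the length and the sum of all residuals are at most a dimension-dependent constant times the initial distance to the solution set. Otherwise, some planar problem with a unique solution has a trajectory of infinite length. Plane rotations decide which case occurs.

**Keywords:** averaging matrix; extragradient method; finite length; self-contracted sequence; variational inequalities

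## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and let $F:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz continuous. We consider the problem of finding $x^*\in C$ with
$$\langle F(x^*),z-x^*\rangle\ge0\quad\text{for all }z\in C.\tag{1}$$
Its solution set $\mathrm{VIP}(F,C)$ is always assumed nonempty.

Korpelevich's extragradient method [1] solves (1) with two projections onto $C$ per step. Censor, Gibali and Reich [2] replaced the second by a projection onto a half-space. One step $x\mapsto Tx$ of their subgradient extragradient method (SEM) is
$$\begin{aligned}y&=P_C(x-\tau F(x)),\qquad Tx=P_{H}(x-\tau F(y)),\\ H&=\{w:\langle x-\tau F(x)-y,\,w-y\rangle\le0\}.\end{aligned}\tag{2}$$
Following Mann [3], Buakird, Nimana and Petrot [4] introduced the mean extragradient method (Mann-MEM)
$$\bar x_k=\sum_{j=1}^k\alpha_{k,j}x_j,\qquad x_{k+1}=T\bar x_k.$$
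They proved weak convergence for $\tau\in(0,1/L)$ and M-concentrating matrices $[\alpha_{k,j}]$. Their motivation, taken from [5], is that averaging may prevent zig-zagging and spiralling around the solution set. A convergence theorem cannot confirm this, because SEM already converges. We therefore ask:

> For which averaging matrices is the length $\sum_k\|\bar x_{k+1}-\bar x_k\|$ finite on every finite-dimensional problem (1)?

For convex minimization in $\mathbb R^n$, gradient flows and the gradient and proximal gradient methods have length at most $2^{O(n\log n)}$ times the initial distance to the minimizers; see [6–9]. The reason is that their trajectories are self-contracted, a property that fails for a monotone operator as simple as a rotation. For monotone problems, anchoring gives residuals of order $O(1/k)$ [10], and momentum improves this to $o(1/k)$ [11,12]. Neither rate implies summability. Moreover, the Tikhonov path associated with a fixed anchor can have infinite length in the plane [13]. We know of no published finite length bound for an extragradient-type method that covers all problems (1) in $\mathbb R^n$.

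In this work, we extend the segmenting matrices of [4,5] by keeping the stored mean fixed during blocks of iterations. For the M-concentrating matrices of this class, we give a necessary and sufficient condition for finite length (Theorem 1). No error bound, strong monotonicity or potential is assumed. SEM and the matrices used in the experiments of [4] fail the condition. Suitable matrices with doubling blocks satisfy it, at the same cost per iteration.

## 2. Preliminaries

We refer to [14] for standard facts on monotone operators. Throughout, $L>0$ and $\tau\in(0,1/L)$ are fixed, and
$$\sigma:=\tau L,\qquad \eta:=\frac{1-\sigma^2}{2},\qquad c_0:=1+\eta^{-1/2}>2.$$
The operator $A:=\tau F+N_C$ is maximally monotone. Its resolvent $J:=(\mathrm{Id}+A)^{-1}$ is nonexpansive and has fixed point set $\mathrm{VIP}(F,C)$. We use $J$ only in the analysis.

A nonnegative lower triangular matrix $[\alpha_{k,j}]$ is *averaging* if its rows sum to $1$ and its columns tend to $0$. For such a matrix, $\varphi_k\to r$ implies $\bar\varphi_k:=\sum_j\alpha_{k,j}\varphi_j\to r$. It is *M-concentrating* if every nonnegative sequence satisfying $\varphi_{k+1}\le\bar\varphi_k+\varepsilon_k$, with $\varepsilon_k\ge0$ summable, converges.

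The first lemma treats (2) as an inexact proximal step, an idea due to Solodov and Svaiter [15].

**Lemma 1.** *Let $x,u\in\mathcal H$, and let $y$ be given by (2). Then $\|Tx-x\|\le2\|x-y\|$, and*
$$\|Tx-Ju\|^2\le\|x-u\|^2-\eta\|x-y\|^2+\eta^{-1}\|u-Ju\|^2,\tag{3}$$
$$\|Tx-u\|\le\|x-u\|+c_0\|u-Ju\|.\tag{4}$$

**Proof.** The vector $\nu:=x-\tau F(x)-y$ lies in $N_C(y)$, and $Tx=x-\tau F(y)-s\nu$ for some $s\ge0$. Hence $v:=x-Tx\in Ay$. Put $d:=x-y$. Since $y=P_H(x-\tau F(x))$, we have $\|v-d\|=\|Tx-y\|\le\sigma\|d\|$. This gives the first claim.

Let $w:=u-Ju\in A(Ju)$. Using $x-u=(y-Ju)+(d-w)$ and the monotonicity of $A$, we obtain
$$\begin{aligned}\|Tx-Ju\|^2&=\|x-u\|^2-2\langle v-w,x-u\rangle+\|v-w\|^2\\&\le\|x-u\|^2-2\langle v-w,d-w\rangle+\|v-w\|^2\\&=\|x-u\|^2+\|v-d\|^2-\|d-w\|^2.\end{aligned}$$
Now (3) follows from $\|d-w\|^2\ge(1-\eta)\|d\|^2-\eta^{-1}\|w\|^2$. Inequality (4) follows from (3) and the triangle inequality. $\square$

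The next lemma is a length bound for self-contracted sequences that allows additive errors. Its proof adapts the mean width argument of [6,7] and the Carathéodory argument of [16, Lemma 3.1]. With an unspecified constant, it can also be deduced from [17].

**Lemma 2.** *Let $p_0,\dots,p_P\in\mathbb R^n$ and $\omega_1,\dots,\omega_P\ge0$ satisfy*
$$\|p_j-p_l\|\le\|p_{j-1}-p_l\|+\omega_j\qquad(1\le j\le l\le P).$$
*Then, with $\Gamma_n:=12n(8\sqrt n)^{n+1}$,*
$$\sum_{j=1}^P\|p_j-p_{j-1}\|\le\Gamma_n\Big(\|p_0-p_P\|+\sum_{j=1}^P\omega_j\Big).$$

**Proof.** Put $t_l:=\omega_1+\dots+\omega_l$ and $r:=1/(8\sqrt n)$. For $\|v\|\le1$, define
$$\psi_j(v):=\max_{l\ge j}\big(\langle v,p_l\rangle-(4n+1)t_l\big).$$
Then $\psi_{j-1}\ge\psi_j$. Since $\|p_l-p_P\|\le\|p_0-p_P\|+t_P$, we also have
$$\psi_0-\psi_P\le\|p_0-p_P\|+(4n+2)t_P.\tag{5}$$

Fix $j\ge1$. For $l\ge j$, write $\xi_l:=p_{j-1}-p_l$ and $s_l:=t_l-t_{j-1}$. Let $U$ be the set of $l\ge j$ with $s_l<\|\xi_l\|/(2n)$. For $l<l'$ in $U$, the hypothesis gives $\|\xi_l-\xi_{l'}\|\le\|\xi_{l'}\|+\|\xi_l\|/(2n)$. Squaring yields
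$$\langle\xi_l,\xi_{l'}\rangle\ge-\frac{\|\xi_l\|\|\xi_{l'}\|}{2n}.$$

If $U\ne\emptyset$, let $\xi$ be the point of least norm in the convex hull of $\{\xi_l/\|\xi_l\|:l\in U\}$. It is a convex combination of at most $n+1$ of these vectors, so
$$\|\xi\|^2\ge\frac1{n+1}-\frac1{2n}\cdot\frac n{n+1}\ge\frac1{4n}.$$
By minimality of $\xi$, the vector $v_0:=\xi/(2\|\xi\|)$ satisfies $\langle v_0,\xi_l\rangle\ge2r\|\xi_l\|$ for $l\in U$. If $U=\emptyset$, take $v_0:=0$.

For $\|v-v_0\|\le r$ and every $l\ge j$, we now have
$$\langle v,\xi_l\rangle+(4n+1)s_l\ge r(\|\xi_l\|+s_l)\ge\tfrac r2\|\xi_j\|.$$
For $l\notin U$, the first inequality uses $4ns_l\ge2\|\xi_l\|$. The second uses $\|\xi_j\|\le2\|\xi_l\|+\omega_j$.

Thus $\psi_{j-1}-\psi_j\ge\frac r2\|p_j-p_{j-1}\|$ on a subset of the unit ball of relative volume $r^n$. Average over the ball, sum over $j$, and use (5). $\square$

## 3. Block Segmenting Mean Extragradient Algorithm

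Choose integers $1=k_1<k_2<\cdots$, called *checkpoints*, and numbers $a_i\in(0,1]$. The $i$-th *block* is $I_i:=\{k_i,\dots,k_{i+1}-1\}$. We call an averaging matrix *block segmenting* if
$$\alpha_{k+1,k+1}=a_i,\qquad\alpha_{k+1,j}=(1-a_i)\alpha_{k_i,j}\qquad(k\in I_i,\ j\le k).$$
We write
$$K_i:=k_{i+1}-k_i,\qquad q_i:=a_i^{K_i},\qquad q:=\inf_iq_i.$$
For these matrices, Mann-MEM takes the following form. We run it without a stopping test.

---

**Algorithm 1: Mann-MEM with a block segmenting matrix.**

**Initialization:** Choose $\bar x_1=x_1\in\mathcal H$ and set $i=1$.

**Step 1:** Store $z_i:=\bar x_{k_i}$.

**Step 2:** For each $k\in I_i$ in turn, compute $y_k$ and $x_{k+1}=T\bar x_k$ by (2), and set
$$\bar x_{k+1}=(1-a_i)z_i+a_ix_{k+1}.$$
Increase $i$ by one and return to Step 1.

---

**Remark 1.** The choice $k_i=i$ gives exactly the segmenting matrices with positive diagonal. Within a block, the algorithm is Halpern's iteration [18] with a constant weight. Restarted anchors and anchored extragradient inner loops are known devices; see, for instance, [19,20].

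For segmenting matrices, the following criterion is known [5,21]; see [4, Proposition 3].

**Proposition 1.** *A block segmenting matrix is M-concentrating if and only if $q>0$.*

**Proof.** Write $\varphi_{k+1}=\bar\varphi_k+\varepsilon_k-\delta_k$ with $\delta_k\ge0$. Then
$$\bar\varphi_k-\bar\varphi_{k_i}=\sum_{m=k_i}^{k-1}a_i^{k-m}(\varepsilon_m-\delta_m)\qquad(k_i\le k\le k_{i+1}).$$
If $q>0$, summation over blocks gives $q\sum\delta_m\le\varphi_1+\sum\varepsilon_m$. Hence $\bar\varphi_k$ converges, and so does $\varphi_k$.

If $q=0$, choose infinitely many indices $i$ whose $q_i$ sum to at most $1$. Set $\delta_{k_i}=1$ for these indices and $\delta_k=0$ otherwise. Take $\varepsilon_k=0$ and $\varphi_1=3$. Then $\varphi_k\ge0$, but $\varphi_{k+1}-\bar\varphi_k\not\to0$, so $\varphi_k$ diverges. $\square$

From now on we assume $q>0$. Any checkpoints and weights with $q>0$ do define an averaging matrix, since $1-a_i\le1-q$ forces the columns to tend to zero. We denote the residual by $d_k:=\bar x_k-y_k$.

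**Lemma 3.** *For $u\in\mathcal H$ and $k\ge k_i$,*
$$\|\bar x_k-u\|\le\|z_i-u\|+c_0(k-k_i)\|u-Ju\|.\tag{6}$$
*Moreover,*
$$\sum_{k\in I_i}\|\bar x_{k+1}-\bar x_k\|\le2\big(1+\log\tfrac1q\big)\sum_{k\in I_i}\|d_k\|.\tag{7}$$
*If $\mathcal H=\mathbb R^n$, then $\bar x_k$ converges to a solution.*

**Proof.** Inequality (6) follows from (4) by induction. For $k\in I_i$, Lemma 1 gives $\|\bar x_k-z_i\|\le2\sum_{m\in I_i}\|d_m\|$ and
$$\|\bar x_{k+1}-\bar x_k\|\le(1-a_i)\|\bar x_k-z_i\|+2\|d_k\|.$$
Since $K_i(1-a_i)\le\log(1/q_i)$, we obtain (7).

The last claim is essentially [4, Theorem 1]. For a solution $x^*$, convexity and (3) give
$$\|z_{i+1}-x^*\|^2+q\eta\sum_{k\in I_i}\|d_k\|^2\le\|z_i-x^*\|^2.$$
Thus $d_k\to0$, and $\{z_i\}$ has a cluster point that is a solution. By (6), $\bar x_k$ converges to it. $\square$

We say that the matrix satisfies the *damping condition* if there are $\varepsilon>0$, $\lambda>1$ and $c\ge1$ such that
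$$\prod_{\substack{i\le j<l\\K_j\ge\varepsilon k_j}}q_j\le c\Big(\frac{k_i}{k_l}\Big)^{\lambda}\qquad\text{for all }i<l.\tag{D}$$
Given $\varepsilon$, a block is *long* if $K_j\ge\varepsilon k_j$, and *short* otherwise. Only long blocks count in (D), however strong the averaging on the short ones may be.

**Lemma 4.** *Suppose that (D) holds and $\mathcal H=\mathbb R^n$. Put $\delta:=\operatorname{dist}(x_1,\mathrm{VIP}(F,C))$. Then*
$$\sum_{k=1}^\infty\|d_k\|\le c_1\,\Gamma_n(\log\Gamma_n)\,\delta,$$
*where $c_1$ depends only on $\sigma,q,\varepsilon,\lambda,c$.*

**Proof.** We write $\lesssim$ for inequalities up to a factor depending only on these five numbers. We first bound the residuals by the displacements between checkpoints, and then bound those displacements by Lemma 2.

*Step 1: An auxiliary sequence.* Let $u_1:=x_1$. On long blocks, put $\hat z_i:=z_i$ and $\hat q_i:=q_i$. On short blocks, put $\hat z_i:=u_{k_i}$ and $\hat q_i:=1$. Define
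$$u_{k+1}:=(1-a_i)\hat z_i+a_iJu_k\qquad(k\in I_i),$$
and set
$$w_k:=u_k-Ju_k,\qquad r_i:=\|w_{k_i}\|,\qquad e_i:=\|z_i-u_{k_i}\|.$$
All $u_k$ and $\bar x_k$ lie within $\delta$ of the solution nearest to $x_1$. Also, $e_1=0$ and $r_1\le2\delta$.

By (3) and convexity, for $k$ in a short block,
$$\|\bar x_{k+1}-u_{k+1}\|^2\le(1-a_i)e_i^2+a_i\big(\|\bar x_k-u_k\|^2-\eta\|d_k\|^2+\eta^{-1}\|w_k\|^2\big).$$
On a long block, the same holds without the term $(1-a_i)e_i^2$. In both cases, iteration gives
$$e_{i+1}^2+q\eta\sum_{k\in I_i}\|d_k\|^2\le\hat q_ie_i^2+\eta^{-1}\sum_{k\in I_i}\|w_k\|^2.\tag{8}$$

Next, fix $i$ and put $\beta_i:=a_i^{-1}-1\le1/(qK_i)$. For $k_i\le k\le k_{i+1}$, let $g_k:=w_k+\beta_i(u_k-\hat z_i)$. The map $\Phi:=(1-a_i)\hat z_i+a_iJ$ is $a_i$-Lipschitz, and $u_k-\Phi u_k=a_ig_k$. Therefore
$$\|g_k\|\le a_i^{k-k_i}\|g_{k_i}\|,\qquad\beta_i\|u_k-u_{k_i}\|\le(1-a_i^{k-k_i})\|g_{k_i}\|.$$
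It follows that
$$\|w_k\|\le r_i+2\beta_i\|u_{k_i}-\hat z_i\|\qquad(k_i\le k\le k_{i+1}).\tag{9}$$
In particular, $r_{i+1}\le r_i$ on short blocks. On long blocks, the bound on $g_{k_{i+1}}$ gives
$$r_{i+1}\le q_ir_i+\beta_i\big(e_i+e_{i+1}+\|z_{i+1}-z_i\|\big).\tag{10}$$

*Step 2: Residuals are controlled by displacements.* Taking $l=i+1$ in (D) shows that $k_{i+1}\lesssim k_i$. Let $N_0:=1$, and let $N_{m+1}$ be the first checkpoint that is at least $2N_m$. Then $2N_m\le N_{m+1}\lesssim N_m$. Hence the *epoch* $E_m:=[N_m,N_{m+1}]$ contains a bounded number of long blocks, and $\beta_i\lesssim1/N_m$ on each of them.

Put $Z_m:=\bar x_{N_m}$ and
$$D_m:=\max_{k_i\in E_m}\big(\|z_i-Z_m\|+e_i\big)\le4\delta,\qquad W_m:=N_m\max_{k\in E_m}\|w_k\|,$$
$$V_m:=\sqrt{N_m}\,\Big(\max_{k_i\in E_m}e_i^2+\sum_{N_m\le k<N_{m+1}}\|d_k\|^2\Big)^{1/2}.$$
Let $\gamma:=2^{1-\lambda}<1$, so that $(N_j/N_m)^{\lambda-1}\le\gamma^{m-j}$ for $j\le m$.

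For a long block in $E_j$, the last term of (10) is $\lesssim D_j/N_j$. By (D), it contributes $\lesssim(N_j/N_m)^\lambda D_j/N_j$ to the bound on each later $r_l$ with $k_l\in E_m$. Together with (9), this gives
$$W_m\lesssim\gamma^m\delta+\sum_{j\le m}\gamma^{m-j}D_j.$$
Since $\sum_{k\in E_j}\|w_k\|^2\lesssim W_j^2/N_j$, the same argument applied to (8) gives
$$N_me_l^2\lesssim\sum_{j\le m}\gamma^{m-j}W_j^2\qquad(k_l\in E_m).$$
Summing (8) over the blocks of $E_m$ extends this bound to $V_m^2$. Hence $V_m\lesssim\sum_{j\le m}\gamma^{(m-j)/2}W_j$, and for every $h$,
$$\sum_{m\le h}(W_m+V_m)\lesssim\delta+\sum_{m\le h}D_m.\tag{11}$$

*Step 3: Widely spaced checkpoints are almost self-contracted.* Let $k_i\le k_j\le N_h$ and $h\le l$. Apply (6) with $u=u_{N_l}$. Since $\|u-Z_l\|\le2^{-l/2}V_l$ and $N_h\|w_{N_l}\|\le2^{h-l}W_l$, we get
$$\|z_j-Z_l\|\le\|z_i-Z_l\|+c_02^{-(l-h)/2}(W_l+V_l).\tag{12}$$

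Fix integers $M\ge1$ and $P\ge2$, and set
$$S:=\sum_{m\le MP}(W_m+V_m),\qquad p_j:=Z_{Mj},$$
$$\omega_j:=c_0\sum_{j<l\le P}2^{-M(l-j)/2}(W_{Ml}+V_{Ml}).$$
Then $\sum_j\omega_j\lesssim2^{-M/2}S$. By (12), the hypothesis of Lemma 2 holds, the case $l=j$ being trivial. Thus
$$\sum_{j=1}^P\|p_j-p_{j-1}\|\lesssim\Gamma_n(\delta+2^{-M/2}S).$$

Suppose that $M(j-1)\le m<Mj$ with $2\le j\le P-1$. By (12), every $z_i$ with $k_i\in E_m$ lies within $\|p_{j-1}-p_{j+1}\|+\omega_j$ of $p_{j+1}$. Therefore
$$D_m\le2\|p_{j-1}-p_{j+1}\|+2\omega_j+2^{-M/2}V_m.$$
For the other $2M+1$ indices $m\le MP$, we use $D_m\le4\delta$. Substitution into (11) yields
$$S\le c_2M\Gamma_n(\delta+2^{-M/2}S),$$
where $c_2$ is independent of $M$, $P$ and $n$.

Choose $M\lesssim\log\Gamma_n$ with $c_2M\Gamma_n2^{-M/2}\le\frac12$. Since $S$ is a finite sum, we obtain $S\le2c_2M\Gamma_n\delta$ for every $P$. Finally, $\sum_{N_m\le k<N_{m+1}}\|d_k\|\lesssim V_m$ by the Cauchy–Schwarz inequality. $\square$

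For the converse, identify $\mathbb R^2$ with $\mathbb C$, write $\mathbf i$ for the imaginary unit, and take $C=\mathbb C$. If $\tau F(x)=\zeta x$, then $T$ is multiplication by $t=1-\zeta+\zeta^2$. In this case $z_{j+1}=m_j(t)z_j$, where
$$m_j(t):=q_jt^{K_j}+(1-a_j)\sum_{s=0}^{K_j-1}(a_jt)^s.$$
Put $Q_k:=\prod_{j:\,k_{j+1}\le k}m_j$. These polynomials have nonnegative coefficients summing to $1$, and $\deg Q_k<k$.

At some frequencies, a block damps by more than the factor $q_j$. The next lemma shows that this gain is limited on a logarithmic scale.

**Lemma 5.** *Let $b_j:=\log(1/q_j)$ and $h_j(\theta):=\max\{0,\log(q_j/|m_j(e^{\mathbf i\theta})|)\}$. Then*
$$|m_j(e^{\mathbf i\theta})|\ge e^{-(K_j\theta)^2}\qquad(0\le K_j\theta\le1),\tag{13}$$
$$\int_0^1h_j(\theta)\frac{d\theta}\theta\le c_3b_j,\tag{14}$$
*where $c_3$ depends only on $q$.*

**Proof.** Write $K=K_j$ and $b=b_j$. If $K\theta\le1$, then $\operatorname{Re}m_j(e^{\mathbf i\theta})\ge\cos K\theta\ge e^{-(K\theta)^2}$, which proves (13). In the same range, $\operatorname{Re}\big(e^{-\mathbf iK\theta}m_j(e^{\mathbf i\theta})\big)\ge q_j$, so $h_j(\theta)=0$.

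For $0<\theta\le1$, we have $|1-a_je^{\mathbf i\theta}|\ge\sin\theta\ge\theta/2$. Also $1-a_j\le b/K$. Summing the geometric series gives
$$|m_j(e^{\mathbf i\theta})|\ge q_j-\frac{4b}{K\theta}.$$
Put $B:=8b/q$. For $K\theta\ge B$, it follows that $h_j(\theta)\le B/(K\theta)$. Hence the range $K\theta\ge\max\{1,B\}$ contributes at most $B$ to (14).

For the remaining range, consider the polynomial $\tilde m(w):=w^Km_j(1/w)$. It has modulus at most $1$ on the unit disc, and $\tilde m(1-1/K)\ge q_j$. The Poisson kernel at $1-1/K$ is at least $K/(1+K^2\theta^2)$. Subharmonicity of $\log|\tilde m|$ therefore gives
$$\int_0^1\frac{K}{1+K^2\theta^2}\log\frac1{|m_j(e^{\mathbf i\theta})|}\,d\theta\le2\pi b.$$
So the range $1\le K\theta\le B$ contributes at most $2\pi b(1+B^2)$. Since $b\le\log(1/q)$, (14) follows. $\square$

**Lemma 6.** *Suppose that (D) fails. Let $\Lambda>0$ and $\kappa\in(0,\frac12]$. There is $M\ge1$ for which one can find arbitrarily small $\theta>0$, each with a checkpoint satisfying $1/M\le\theta k_i\le\kappa$, with the following property. If $\tau F(x)=\theta(\mu+\mathbf i)x$ with $0\le\mu\le1/(4M^2)$, and Algorithm 1 is run from a point $z$ at any checkpoint not later than $k_i$, then*
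$$\sum_{k_i\le k\le M/\theta}|\bar x_{k+1}-\bar x_k|\ge\Lambda|z|.$$

**Proof.** Put $\Lambda':=1+2\Lambda/q$. We claim that it suffices to find $M$, $\theta$ and $k_i$ as above with
$$\theta\sum_{k_i\le k\le M/\theta}|Q_k(e^{\mathbf i\theta})|\ge\Lambda'.\tag{15}$$
Indeed, for small $\theta$ we have $|t|\le1$, $|t-1|\ge\theta/2$ and $|t-e^{-\mathbf i\theta}|\le\theta/(2M^2)$. For $k\in I_l$ with $k_i\le k\le M/\theta$,
$$\bar x_{k+1}-\bar x_k=a_l(a_lt)^{k-k_l}(t-1)z_l,\qquad|z_l|\ge|Q_k(t)||z|.$$
The polynomial $t^kQ_k(t)$ is $2k$-Lipschitz on the unit disc. Hence
$$|\bar x_{k+1}-\bar x_k|\ge\frac{q\theta|z|}2\Big(|Q_k(e^{\mathbf i\theta})|-\frac1M\Big),$$
and summation proves the claim.

*Case 1: The ratios $k_{i+1}/k_i$ are unbounded.* Take $M:=\max\{2\Lambda'+1,1/\kappa\}$. Choose a large $i$ with $k_{i+1}>Mk_i/\kappa$, and put $\theta:=\kappa/k_i$. For $k\in I_i$ we have $|Q_k(e^{\mathbf i\theta})-1|\le k_i\theta\le\frac12$, so (15) holds.

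*Case 2: $k_{i+1}\le Rk_i$ for all $i$.* Let $Y\ge1$, $\varepsilon:=e^{-2Y}$ and $\lambda:=1+1/Y$. Since (D) fails for every $c$, there are pairs $h<l$ with $k_l/k_h$ arbitrarily large and
$$\sum_{h\le j<l,\ I_j\text{ long}}b_j\le\lambda\log(k_l/k_h).$$
Let $X:=[\log k_h,\log k_l-Y]$. We may assume that its length $|X|$ is at least $Y^2$.

For $x\in X$ and $s\in[0,Y]$, put $\theta=e^{-x}$ and $k=\lfloor e^{x+s}\rfloor$. We estimate $-\log|Q_k(e^{\mathbf i\theta})|$ block by block. By (13), the blocks with $k_{j+1}\le e^x$ contribute at most $1$ in total. The short blocks contribute at most $\varepsilon e^{2Y}=1$. Thus
$$-\log|Q_k(e^{\mathbf i\theta})|\le2+\sum_{\substack{I_j\text{ long}\\x<\log k_{j+1}\le x+s}}\big(b_j+h_j(e^{-x})\big).$$
Every index in this sum satisfies $h\le j<l$, and it occurs for a set of $x$ of measure at most $s$. By (14), the mean of the right side over $x\in X$ is at most
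$$2+(s+c_3)(1+1/Y)^2\le s+c_4,\qquad c_4:=5+4c_3.$$
Jensen's inequality now shows that the function
$$\Psi(x):=\int_0^Ye^s\big|Q_{\lfloor e^{x+s}\rfloor}(e^{\mathbf i\theta})\big|\,ds,\qquad\theta=e^{-x},$$
has mean at least $Ye^{-c_4}$ on $X$. Choose $Y:=2\Lambda'e^{c_4}$. Since $\Psi\le e^Y$ and $|X|$ can be arbitrarily large, there are arbitrarily large $x$ with $\Psi(x)\ge\Lambda'$. A change of variables gives
$$\Psi(x)\le\theta\sum_{\lfloor1/\theta\rfloor\le k\le e^Y/\theta}|Q_k(e^{\mathbf i\theta})|.$$
So (15) holds with $M:=\max\{e^Y,R/\kappa\}$ and $k_i$ the last checkpoint not exceeding $\kappa/\theta$. $\square$

We can now state the main result.

**Theorem 1.** *Let $[\alpha_{k,j}]$ be an M-concentrating block segmenting matrix, and let $\tau\in(0,1/L)$. For Algorithm 1, the following are equivalent.*

*(a) The damping condition (D) holds.*

*(b) For every $n$ there is a constant $\mathcal C_n$ such that, for every solvable problem (1) in $\mathbb R^n$ with $F$ monotone and $L$-Lipschitz, and for every $x_1$,*
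$$\sum_{k=1}^\infty\big(\|\bar x_{k+1}-\bar x_k\|+\|\bar x_k-y_k\|\big)\le\mathcal C_n\operatorname{dist}(x_1,\mathrm{VIP}(F,C)).$$

*(c) The sequence $\{\bar x_k\}$ has finite length whenever $C=\mathbb R^2$ and $F$ is monotone and $L$-Lipschitz with a unique zero.*

*(d) The lengths of $\{\bar x_k\}$ for $C=\mathbb C$, $x_1=1$ and $F(x)=\vartheta\mathbf ix$ are bounded uniformly in $\vartheta\in(0,L]$.*

*In this case one can take $\mathcal C_n=c'\,\Gamma_n\log\Gamma_n$, with $c'$ depending only on the matrix and on $\tau L$.*

**Proof.** Lemma 4 and (7) show that (a) implies (b), with the stated constant. Clearly (b) implies (c) and (d). Lemma 6 with $\mu=0$ shows that (d) implies (a). It remains to assume that (D) fails and to disprove (c).

Fix $x_1\in\mathbb C$. For a monotone $\sigma$-Lipschitz map $f=\tau F$, let $\ell_N(f):=\sum_{k\le N}|\bar x_{k+1}-\bar x_k|$. Each iterate, and hence $\ell_N$, depends continuously on $f$ under locally uniform convergence.

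We construct nested closed discs $B_m$ of positive radius, integers $N_m$, and maps $f_m=g_1+\dots+g_m$ such that, for $m\ge1$:

- $g_m$ is cocoercive and $2^{-m}\sigma$-Lipschitz;
- the zero set of $g_m$ is $B_m$, whose radius is at most $1/m$;
- $\ell_{N_j}(f_m)>j$ for $1\le j\le m$.

If $p$ is a common zero of the $g_j$, cocoercivity gives $\langle g_j(x),x-p\rangle>0$ whenever $g_j(x)\ne0$. Hence the zero set of $f_m$ is $B_m$ for $m\ge1$. Start with $f_0=0$ and any disc $B_0$ containing $x_1$.

*Adding a slow rotation.* Suppose that $f_m$ is given. By Lemma 3, its trajectory converges to some $v\in B_m$. Choose $p\ne v$ such that the closed disc $B$ with centre $p$ and radius $\varrho:=|v-p|$ lies in $B_m$. Take $M$ from Lemma 6 for
$$\Lambda:=2(m+2)/\varrho,\qquad\kappa:=1/(8c_0),$$
and put $\mu:=1/(4M^2)$. Choose $\delta\in(0,\varrho/4)$ with
$$(\varrho+\delta)^2e^{-q\mu/(4M)}\le\varrho^2.$$
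Then fix $h$ such that $|z_h-v|<\delta$ for the trajectory of $f_m$.

For $\theta$ and $k_i$ as in Lemma 6, consider
$$f(x):=f_m(x)+\theta(\mu+\mathbf i)(x-p).$$
Take $\theta$ so small that
$$2\theta/\mu\le2^{-m-1}\sigma,\qquad\mu\theta\le\eta,\qquad\theta k_h\le1/(2M),$$
and that the strict inequalities $|z_h-v|<\delta$ and $\ell_{N_j}>j$ ($j\le m$) persist for $f$. Below, $T$, $J$ and the iterates refer to $f$.

Since $v=J(v+f(v))$, we have $|v-Jv|\le|f(v)|\le2\theta\varrho$. By (6),
$$|z_i-v|\le\delta+2c_0\kappa\varrho\le\varrho/2.$$
Hence $|z_i-p|\ge\varrho/2$.

On the other hand, $f$ is $\mu\theta$-strongly monotone and $f(p)=0$. With $y=x-f(x)$, this gives
$$\begin{aligned}|Tx-p|^2&=|x-p|^2-2\langle f(y),y-p\rangle-|x-y|^2+|f(y)-f(x)|^2\\&\le|x-p|^2-2\mu\theta|y-p|^2-2\eta|x-y|^2\\&\le(1-\mu\theta)|x-p|^2.\end{aligned}$$
By convexity, $|z_{j+1}-p|^2\le m_j(1-\mu\theta)\,|z_j-p|^2$. For $j<i$ we have $K_j\mu\theta\le1$, so
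$$m_j(1-\mu\theta)\le1-q_j+q_je^{-K_j\mu\theta}\le e^{-qK_j\mu\theta/2}.$$
Since $\theta(k_i-k_h)\ge1/(2M)$, the choice of $\delta$ yields $z_i\in B$.

All later $\bar x_k$ remain in $B$ by (6). So do the $y_k$, because $\theta\le\mu$ implies $|1-\theta(\mu+\mathbf i)|\le1$. As $f_m$ vanishes on $B$, the iteration from $k_i$ onward is the linear iteration of Lemma 6, centred at $p$. With $N_{m+1}:=\lfloor M/\theta\rfloor$, we obtain
$$\ell_{N_{m+1}}(f)\ge\Lambda\varrho/2>m+1.$$

*Creating a new disc of zeros.* For $\rho>0$, let
$$G_\rho:=\big(\rho\,\partial|\cdot|+(\mu+\mathbf i)^{-1}\mathrm{Id}\big)^{-1}.$$
This is the inverse of a maximally monotone, $(\mu/2)$-strongly monotone operator. Thus it is everywhere defined, cocoercive and $(2/\mu)$-Lipschitz. It vanishes exactly on $\{|x|\le\rho\}$, and $|G_\rho(x)-(\mu+\mathbf i)x|\le2\rho$. For small $\rho$, the map $g_{m+1}:=\theta G_\rho(\cdot-p)$ and the disc $B_{m+1}$ with centre $p$ and radius $\rho$ therefore complete the induction.

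*Passing to the limit.* The discs intersect in one point $x^*$, at which all $g_m$ vanish. So $f_\infty:=\sum_mg_m$ converges locally uniformly and is monotone and $\sigma$-Lipschitz. By cocoercivity, its only zero is $x^*$. By continuity, $\ell_{N_j}(f_\infty)\ge j$ for all $j$. Thus $F:=f_\infty/\tau$ violates (c). $\square$

## 4. Examples

We apply Theorem 1 to some concrete matrices, always with $q>0$.

**Example 1 (short blocks).** Suppose that $k_{i+1}/k_i\to1$. For each $\varepsilon>0$, only finitely many blocks are long. The products in (D) are then bounded away from zero, so (D) fails.

This covers SEM, restarts with a fixed period, and checkpoints $k_i=i^s$ with $s\in\mathbb N$. It also covers the matrices of [4, Example 1], for which $k_i=i$ and $a_i=\alpha\in(0,1)$. For each of these methods and each $\tau\in(0,1/L)$, some planar problem with a unique solution has a trajectory of infinite length. When $k_i=i$, the stopping test $y_k=\bar x_k$ of [4] is never met on that trajectory, since the sequence would then be eventually constant.

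**Example 2 (a sharp threshold).** Suppose that $k_{i+1}/k_i\to R\in(1,\infty)$ and $q_i\to q_*>0$. Then (D) holds if and only if
$$q_*R<1.$$
Indeed, (D) forces $q_*\le R^{-\lambda}<1/R$. Conversely, choose $\lambda>1$ with $q_*R^\lambda<1$, and $0<\varepsilon<R-1$. Then all late blocks are long and satisfy $q_i\le(k_i/k_{i+1})^\lambda$.

For instance, let $k_i=2^{i-1}$. The weights $a_i=3^{-1/k_i}$ give finite length and summable residuals on every problem (1) in every finite dimension. The weights $a_i=2^{-1/k_i}$ give infinite length on some planar problem.

**Example 3 (finite dimension is needed).** Let $\mathcal H=C=\ell^2$, $x_1=(1/j)_{j\ge1}$ and $\tau F=\operatorname{diag}(\theta_j)$ with $0<\theta_j\le\sigma$. The coordinates evolve independently, and each tends to zero by Lemma 3.

Put $s_0=1$. Given $s_{j-1}$, choose $\theta_j$ so small that the $j$-th coordinate of $\bar x_{s_{j-1}}$ is at least $3/(4j)$. Then choose $s_j>s_{j-1}$ at which this coordinate is at most $1/(4j)$. The length is at least $\sum_j1/(2j)=\infty$, whether or not (D) holds.

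## 5. Some Concluding Remarks

For M-concentrating block segmenting matrices, averaging guarantees finite length in finite dimensions exactly under condition (D). The method must average over a fixed fraction of the elapsed time, and the damping accumulated in this way must beat $1/k$ by a power. Under this condition, monotone variational inequalities admit a length bound of the same order $2^{O(n\log n)}$ as the one known for convex gradient descent [8]. Two questions remain open here.

(i) The proof uses the block structure. We do not know whether statements (b), (c) and (d) of Theorem 1 are equivalent for all M-concentrating matrices.

(ii) We do not know the optimal growth of $\mathcal C_n$ with the dimension.
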